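# On the Optimal Communication Cost of Training Smooth Ensembles in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that train an ensemble jointly exchange logits on $N$ shared observations. Variance reduction reaches expected squared gradient norm $\varepsilon$ with $O(\sqrt N/\varepsilon)$ communicated numbers. We show that this rate is not optimal for smooth models, and we determine the optimal one. Suppose that the objective is smooth, the logits are Lipschitz and smooth in the weights, and the loss has three bounded derivatives, as cross-entropy does. For fixed numbers of clients and classes,

$$\widetilde O\left(\varepsilon^{-1}+\min\{N,\varepsilon^{-1}\}^{2/3}\,\varepsilon^{-5/6}\right)$$

bits suffice in every model dimension. In particular, the bound does not grow with the shared dataset while $N\le\varepsilon^{-1/4}$. For $N\ge\log^4(1/\varepsilon)$ and model dimension at least $\min\{N,1/\varepsilon\}$, we prove a lower bound that matches up to logarithmic factors. It holds already for two clients with the logistic loss, against all randomized interactive protocols with unlimited local computation.

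## 1 Introduction

Ensembles suit federated learning because every client keeps its own model and the models interact only through their predictions. Parfenov et al. [2026] formulate the joint training of such an ensemble as the minimization of

$$F(x)=\frac{\lambda}{N}\sum_{i=1}^N\mathcal L_i\big(\bar f_i(x)\big)+\sum_{m=1}^M F_m(x_m),\qquad \bar f_i(x)=\frac1M\sum_{m=1}^M f_{i,m}(x_m).\tag{1}$$

Here $x_m\in\mathbb R^d$ are the weights of client $m$, $F_m$ is its local loss, and $f_{i,m}(x_m)\in\mathbb R^a$ are its logits on shared observation $i$.

They observe that communication in this problem scales with $N$ rather than $d$. By combining mini-batches, variance reduction and local steps, they reduce the cost of reaching $\mathbb E\|\nabla F\|^2\le\varepsilon$ from order $N/\varepsilon$ to order $\sqrt N/\varepsilon$.

The latter rate comes from finite-sum optimization, where it counts evaluations of summands. A client, however, holds all $N$ of its logit vectors and may encode them in any way. We ask how the number of bits must depend on the shared dataset when every encoding is allowed.

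**Communication model.** Only client $m$ knows $F_m$ and the maps $f_{i,m}$. The losses $\mathcal L_i$, which contain the shared labels, are public. A server without private input polls the clients adaptively, and all messages are prefix-free binary strings. Shared randomness and local computation are free. At the end, client $m$ outputs $\hat x_m$. A protocol has *accuracy* $\varepsilon$ if $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon$ on every admissible instance. Its *cost* is the expected number of bits on the worst instance.

**Results.** Define

$$\mathcal R(N,\varepsilon)=\varepsilon^{-1}+\min\{N,\varepsilon^{-1}\}^{2/3}\varepsilon^{-5/6}.$$

Under Assumptions 3.1–3.3, with $M$, $a$ and the regularity constants fixed, Theorem 3.1 gives a protocol of cost $\widetilde O(\mathcal R)$. Theorem 4.1 shows that $\widetilde\Omega(\mathcal R)$ uplink bits are necessary for two clients with the logistic loss, provided $N\ge\log^4(1/\varepsilon)$ and $d\ge\min\{N,1/\varepsilon\}$. Omitting logarithms, there are three regimes.

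| Shared dataset | Variance reduction | Optimal cost |
|---|---|---|
| $\log^4(1/\varepsilon)\le N\le\varepsilon^{-1/4}$ | $\sqrt N\,\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{-1/4}\le N\le\varepsilon^{-1}$ | $\sqrt N\,\varepsilon^{-1}$ | $N^{2/3}\varepsilon^{-5/6}$ |
| $N\ge\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ (online version) | $\varepsilon^{-3/2}$ |

The upper bound uses more regularity than Parfenov et al. assume: smooth logits, and a Lipschitz loss with a Lipschitz Hessian. The lower bound also applies to their larger class.

## 2 Brief Related Work

**Exchanging predictions.** The closest work is Parfenov et al. [2026]. Their rate builds on PAGE [Li et al., 2021], and the online rate $\varepsilon^{-3/2}$ follows from SPIDER [Fang et al., 2018]. Vertical federated learning has a similar structure. There, Castiglia et al. [2022] and Valdeira et al. [2024] prove convergence with compressed embeddings. Dubey and Huo [2026] give matching bounds on the statistical error of logit distillation under a bit budget. We know of no earlier lower bound for arbitrary protocols solving (1).

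**Compression.** Spectral information is used to compress gradients by Vogels et al. [2019] and Safaryan et al. [2021]. Our method borrows four tools:

- sparse unbiased rounding [Alistarh et al., 2017];
- dyadic partial sums [Dwork et al., 2010];
- recursive estimation with normalized steps [Fang et al., 2018];
- a Frobenius-norm potential that counts removed directions, as used for matrix games by Karmarkar et al. [2025].

The new step is to maintain a public basis in which all linearized logit increments have small $\ell_1$ norm, and to sample only the linearization error.

**Lower bounds.** Hiding a descending path is a classical device [Vavasis, 1993; Bubeck and Mikulincer, 2020]. Zhou et al. [2026] nest such paths across scales to prove query lower bounds in fixed dimension, and our landscape shares this principle. We use the lifting theorem of Chattopadhyay et al. [2019], lookup tables in the spirit of Aaronson et al. [2016], and penalties that make one player imitate another, as in Babichenko and Rubinstein [2020]. The difficulty specific to (1) is that all interaction must pass through an average over $N$ smooth logits.

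## 3 Compression in a Learned Basis

### 3.1 Compression preliminaries

Let $J_m(x_m)\in\mathbb R^{Na\times d}$ stack the matrices $N^{-1/2}Df_{i,m}(x_m)$. If the logits are Lipschitz, the Frobenius norm of $J_m$ is bounded independently of $N$ and $d$. Hence the sender has few large singular directions, and the receiver is insensitive to independent coordinatewise noise.

**Linearization.** Fix an anchor $w$ and put

$$y_i=\nabla\mathcal L_i(\bar f_i(w)),\qquad B_i=\nabla^2\mathcal L_i(\bar f_i(w)),\qquad s_{i,m}(x)=Df_{i,m}(w_m)(x_m-w_m).$$

Let $\bar s_i=\frac1M\sum_m s_{i,m}$ and $B=\operatorname{diag}(B_1,\dots,B_N)$. Define the remainder

$$r_{i,m}(x)=Df_{i,m}(x_m)^\top\big[\nabla\mathcal L_i(\bar f_i(x))-y_i\big]-Df_{i,m}(w_m)^\top B_i\bar s_i(x).$$

With $z_m=J_m(w_m)(x_m-w_m)$ and $r_m=\frac1N\sum_i r_{i,m}(x)$, we have the identity

$$\nabla_{x_m}F(x)=\nabla F_m(x_m)+\frac\lambda M\Big[\frac1N\sum_i Df_{i,m}(x_m)^\top y_i+J_m(w_m)^\top B\,\frac1M\sum_{m'}z_{m'}+r_m\Big].\tag{2}$$

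Once the anchor logits are public, client $m$ lacks only the vectors $z_{m'}$ and $r_m$.

**Basis update.** Each client keeps public lists of vectors, numbered $0,\dots,S$. Let $V_s$ be the span of lists $0,\dots,s$, and let $\Pi_s$ be the orthogonal projector onto $V_s$. Given $J=J_m(w_m)$, the client does the following for $s=0,\dots,S$ in order:

> While $\|(I-\Pi_s)J\|>2^{-s}$, round a top left singular vector of $(I-\Pi_s)J$, send it, and append it to list $s$.

Everyone then computes, by a fixed rule, an orthogonal matrix $U_m$ whose first $\dim V_s$ columns span $V_s$ for every $s$.

**Rounding.** The operator $\mathcal Q$ rounds each coordinate, independently and without bias, to one of the two nearest multiples of a grid size $h$. For an integer $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit removed.

### 3.2 Algorithm

Let $\gamma\in(0,1/2]$ and suppose $N\le\gamma^{-2}$. Set

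$$K=\lceil\gamma^{-2}\rceil,\qquad Q=\lceil N^{1/4}\gamma^{-1/2}\rceil,\qquad P=Q\lceil (Q\gamma)^{-1}\rceil,\qquad b=\lceil Q^3\gamma^2\rceil,$$

$$S=\Big\lceil\tfrac16\log_2\tfrac1{N\gamma^2}\Big\rceil,\qquad \ell=\lceil\log_2(2/\gamma)\rceil,\qquad h=\gamma/\sqrt\ell .$$

The server forwards every message to all clients. Numbers sent in Lines 2 and 4 are rounded to multiples of $\gamma^3$, except for basis vectors, whose precision is given in Lemma A.1.

**Algorithm 1 (Joint Spectral Tracking, `JSpec`).** Start at $x^0=0$. For $k=0,\dots,K-1$, with $j=k\bmod Q$, every client $m$ performs these steps.

1. If $P$ divides $k$, empty all lists.
2. If $j=0$, set $w_m=x_m^k$, $z_m^0=\hat z_m^0=0$ and $\hat r_m=0$. Send $f_{i,m}(w_m)$ for all $i$, and run the basis update.
3. If $j>0$, compute $z_m^j=J_m(w_m)(x_m^k-w_m)$ and send $v_m=\mathcal Q\big(U_m^\top(z_m^j-z_m^{j^-})\big)$. Everyone sets $\hat z_m^j=\hat z_m^{j^-}+U_mv_m$.
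4. If $j>0$, publicly draw a multiset $I_k$ of $b$ independent uniform indices. For $i\in I_k$, send the values of $f_{i,m}$ and $s_{i,m}$ at iterates $k$ and $k-1$. Add $\frac1b\sum_{i\in I_k}[r_{i,m}(x^k)-r_{i,m}(x^{k-1})]$ to $\hat r_m$.
5. Obtain $g_m^k$ from (2) by substituting $\hat z_{m'}^j$ and $\hat r_m$. Report $\|g_m^k\|$, rounded up to a multiple of $\gamma$.
6. Set $x_m^{k+1}=x_m^k-\gamma g_m^k/\|g_m^k\|$, staying in place if $g_m^k=0$.

The output is a uniformly random iterate among the $\lceil K/2\rceil$ with the smallest sums of reported norms.

### 3.3 Theoretical analysis

**Assumption 3.1.** *$F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.*

**Assumption 3.2.** *Every $f_{i,m}$ is $G$-Lipschitz, has an $H$-Lipschitz Jacobian, and satisfies $\|f_{i,m}(0)\|\le G$.*

**Assumption 3.3.** *Every $\mathcal L_i$ is twice differentiable, and $\mathcal L_i$, $\nabla\mathcal L_i$ and $\nabla^2\mathcal L_i$ are $L_{\mathcal L}$-Lipschitz.*

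We assume no convexity, no low rank, and no Lipschitz Hessian of $F$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. For all $N$, $d$ and $\varepsilon\in(0,1/2]$, there is a protocol of accuracy $\varepsilon$ whose cost, counting uplink and downlink, is at most*

$$C\,\mathcal R(N,\varepsilon)\log^4(1/\varepsilon).$$

*The constant $C$ depends only on $M,a,\lambda,L,\Delta,G,H,L_{\mathcal L}$. With $\gamma$ a suitable multiple of $\sqrt\varepsilon$, the protocol is Algorithm 1 when $N\le\gamma^{-2}$, and uses the online SPIDER estimator otherwise.*

The proof is in Appendix A.

**Discussion.** Keeping about $\rho=4^S$ directions costs $\rho N\gamma$ numbers per iteration on average. Motion within their span costs only polylogarithmically many bits per iteration, and motion outside it costs about $\sqrt{N/\rho}$. Balancing gives $\rho\approx(N\gamma^2)^{-1/3}$. For $N\le\varepsilon^{-1/4}$, the method therefore keeps the iteration bound of gradient descent while sending polylogarithmically many bits per iteration on average.

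## 4 Limits of Communication Efficiency

### 4.1 Motivation

A heuristic calculation suggests the hard instance. Put $\eta\approx\sqrt\varepsilon$. A path of slope $\eta$ can have length $1/\eta$, and the Jacobian can be replaced completely over each unit of length.

Suppose the Jacobian holds $\rho$ new columns of norm $\rho^{-1/2}$, each encoding about $N$ bits. Moving a distance $1/\rho$ along one column exerts a force of order $\rho^{-3/2}N^{-1/2}$ on a client that reads the logits coordinatewise. This force exceeds $\eta$ as long as $\rho\le(N\eta^2)^{-1/3}$. If every column must be transmitted, the cost is $\rho N/\eta\approx N^{2/3}\eta^{-5/3}$.

A proof must also stop the clients from skipping ahead, and must exclude every other approximately stationary point.

### 4.2 Theoretical analysis

**Theorem 4.1.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $N\ge\log^4(1/\varepsilon)$ and $d\ge\min\{N,1/\varepsilon\}$. Consider the instances of (1) with $M=2$, $a=\lambda=1$ and $\mathcal L_i(z)=\log(1+e^{-z})$ that satisfy Assumptions 3.1–3.3 with all constants equal to one. Every protocol of accuracy $\varepsilon$ on this class sends, on some instance, at least*

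$$\mathcal R(N,\varepsilon)\big/\log^{C}(1/\varepsilon)$$

*uplink bits in expectation.*

The proof, in Appendix B, has three steps.

1. We build a landscape whose approximately stationary points all reveal the product of many hidden labels (Lemma B.1).
2. We split the labels between the clients, so that finding their product requires paying for each of them (Lemma B.3).
3. We realize the landscape as an objective of the form (1) without creating other solutions (Lemmas B.4 and B.5).

**Corollary 4.1.** *In the setting of Theorem 4.1, the optimal cost is $\widetilde\Theta(\mathcal R(N,\varepsilon))$, whether or not the downlink is counted.*

**Discussion.** The lower bound allows messages to encode logits, weights, gradients or anything else. It therefore covers every combination of compression, error feedback and local steps. It also shows that online variance reduction becomes optimal, up to logarithms, once $N$ reaches $1/\varepsilon$.

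## 5 Conclusion

For smooth ensembles, the factor $\sqrt N$ is not an inherent communication cost. Up to logarithms, the shared dataset does not affect the optimal cost below $N=\varepsilon^{-1/4}$. It then enters as $N^{2/3}$, and its effect saturates at $N=1/\varepsilon$.

## 6 Limitations and future work

**Local computation.** Algorithm 1 differentiates through the whole shared dataset and computes singular vectors. We have not evaluated it experimentally.

**Scope.** The bounds are tight in $N$ and $\varepsilon$ up to logarithms. We do not optimize the dependence on $M$, $a$ or the regularity constants. The lower bound uses worst-case smooth models rather than a fixed architecture, and it does not cover $N<\log^4(1/\varepsilon)$.

## A Missing proofs: the upper bound

### A.1 General inequalities and additional notation

In this appendix, $C$ denotes constants with the dependence allowed in Theorem 3.1. Assumption 3.2 gives

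$$\|J_m\|\le G,\qquad\|J_m\|_F\le\sqrt a\,G,\qquad\|J_m(u)-J_m(u')\|_F\le\sqrt a\,H\|u-u'\|.\tag{3}$$

A *period* consists of the $Q$ iterations that share an anchor. An *epoch* consists of the $P$ iterations between two resets of the lists. Since $N\le\gamma^{-2}$, we have $Q\le2/\gamma$ and $1\le P\gamma\le3$.

### A.2 The basis and the estimator

**Lemma A.1.** *Round each singular vector with Euclidean error at most $2^{-S}/(4G+4)$. Then list $s$ receives at most $C4^s$ vectors per epoch. After each basis update,*

$$\|U_m^\top J_m(w_m)v\|_1\le C\big(S+1+2^{-S}\sqrt N\big)\|v\|\qquad\text{for all }v.\tag{4}$$

*Proof.* Consider the potential $\|(I-\Pi_s)J\|_F^2\in[0,aG^2]$. Appending a vector to any list cannot increase it. By (3), changes of anchor increase it by at most $2aGH\cdot P\gamma\le6aGH$ over an epoch.

Suppose a rounding $\tilde u$ of the singular vector $u$ is appended to list $s$. We have $u\perp V_s$ and $\|J^\top u\|>2^{-s}$. Let $u'$ be the normalization of $(I-\Pi_s)\tilde u$. Then $\|u'-u\|\le2\|\tilde u-u\|$, so $\|J^\top u'\|\ge2^{-s-1}$. The potential falls by $\|J^\top u'\|^2\ge4^{-s-1}$. This proves the first claim and gives $\dim V_s\le C4^s$.

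After the update, $\|(I-\Pi_s)J\|\le2^{-s}$ for all $s\le S$. Take a unit vector $v$ and apply the Cauchy–Schwarz inequality to each block of coordinates of $Jv$. The block in $V_0$ has $\ell_1$ norm at most $G\sqrt{\dim V_0}\le C$. The block in $V_s\cap V_{s-1}^\perp$ has $\ell_1$ norm at most $2^{1-s}\sqrt{\dim V_s}\le C$. The block in $V_S^\perp$ has $\ell_1$ norm at most $2^{-S}\sqrt{Na}$. Summing gives (4). ∎

**Lemma A.2.** *For every $k$, we have $\mathbb E\|g^k-\nabla F(x^k)\|^2\le C\gamma^2$.*

*Proof.* We first analyze the estimator along the actual trajectory as if the values sent in Lines 2 and 4 were exact.

*The linear term.* The error $\hat z_{m'}^j-z_{m'}^j$ is $U_{m'}$ times the sum of the rounding errors at the positive times $j,j^-,(j^-)^-,\dots$. There are at most $\ell$ such times. Given its past, each rounding error has independent centered coordinates of variance at most $h^2/4$.

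The matrix $J_m(w_m)^\top BU_{m'}$ is fixed at the anchor and has Frobenius norm at most $C$. Orthogonality of martingale differences therefore gives

$$\mathbb E\|J_m(w_m)^\top B(\hat z_{m'}^j-z_{m'}^j)\|^2\le C\ell h^2=C\gamma^2 .$$

*The remainder.* Let $e(x)=\nabla\mathcal L_i(\bar f_i(x))-y_i$. Then $e(w)=0$, and both $e$ and $De$ are $C$-Lipschitz. We can write

$$r_{i,m}(x)=[Df_{i,m}(x_m)-Df_{i,m}(w_m)]^\top e(x)+Df_{i,m}(w_m)^\top[e(x)-De(w)(x-w)].$$

Thus $r_{i,m}(w)=0$, and $r_{i,m}$ is $CR$-Lipschitz on the ball of radius $R$ around $w$. Within a period we may take $R=\sqrt MQ\gamma$. Each update of $\hat r_m$ is conditionally unbiased for the change in $r_m$, with variance at most $C(Q\gamma)^2\gamma^2/b$. The accumulated variance is at most $CQ^3\gamma^4/b\le C\gamma^2$.

*Finite precision.* We always have $\|\hat z_m^j\|\le GQ\gamma+\ell h\sqrt{Na}\le C\ell$. Rounding the transmitted values to precision $\gamma^3$ therefore changes $g^k$ by at most $C(Q+\ell)\gamma^3\le C\gamma$. ∎

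### A.3 Proof of Theorem 3.1

*Accuracy.* Put $e^k=g^k-\nabla F(x^k)$. Smoothness gives

$$F(x^{k+1})\le F(x^k)-\gamma\sum_m\|g_m^k\|+\gamma\sqrt M\|e^k\|+LM\gamma^2/2.$$

Let $Z_k$ be the sum of the reported norms. Summing over $k$, we obtain on every run

$$\frac1K\sum_kZ_k\le C\gamma+\frac{\sqrt M}K\sum_k\|e^k\|.$$

The output index $\hat k$ satisfies $\|g^{\hat k}\|\le Z_{\hat k}\le\frac2K\sum_kZ_k$. Given the run, the mean of $\|e^{\hat k}\|^2$ is at most $\frac2K\sum_k\|e^k\|^2$. By Lemma A.2,

$$\mathbb E\|\nabla F(x^{\hat k})\|^2\le C\gamma^2+\frac CK\sum_k\mathbb E\|e^k\|^2\le C\gamma^2 .$$

This is at most $\varepsilon$ when $\gamma$ is a sufficiently small multiple of $\sqrt\varepsilon$.

*Cost.* The iterates have norm at most $C/\gamma$, and $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. Hence all numbers sent in Lines 2, 4 and 5 are polynomially bounded in $1/\gamma$, and each takes $C\ell$ bits. The totals are at most:

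- $C4^SN/\gamma\le CN^{2/3}\gamma^{-5/3}$ numbers for basis vectors;
- $CKN/Q\le CN^{3/4}\gamma^{-3/2}$ numbers for anchor logits;
- $CKb\le C(\gamma^{-2}+N^{3/4}\gamma^{-3/2})$ numbers for mini-batches and norms.

Note that $N^{3/4}\gamma^{-3/2}=(N\gamma^2)^{1/12}N^{2/3}\gamma^{-5/3}\le N^{2/3}\gamma^{-5/3}$.

In Line 3, encode the integer vector $\mathcal Q(v)/h$ as a list of signed indices with repetitions, followed by an end marker. The expected number of indices is $\|v\|_1/h$, and each takes $C\ell$ bits. Each power $2^i$ equals $j-j^-$ for at most $Q/2^i$ values of $j<Q$, so $\sum_{0<j<Q}(j-j^-)\le Q\ell$. By (4), Line 3 costs at most

$$CK\ell^{5/2}\big(S+1+2^{-S}\sqrt N\big)\le C\ell^{7/2}\big(\gamma^{-2}+N^{2/3}\gamma^{-5/3}\big)$$

bits in expectation. Forwarding multiplies the total by at most $M+1$.

*The case $N>\gamma^{-2}$.* Keep the step and output rules, and put $Q=\lceil1/\gamma\rceil$. Every $Q$ iterations, estimate the joint gradient from $\lceil\gamma^{-2}\rceil$ random observations. At other iterations, add the mean change of the per-observation gradients on $Q$ fresh random observations.

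These gradients are bounded and Lipschitz, so $\mathbb E\|e^k\|^2\le C\gamma^2+Q\cdot C\gamma^2/Q\le C\gamma^2$. The accuracy argument applies unchanged. Sending the required logits to precision $\gamma^3$ costs $C\gamma^{-3}\ell$ bits. ∎

## B Missing proofs: the lower bound

### B.1 Additional notation

This appendix uses its own notation. Let $\eta>0$ be sufficiently small, and put $q=\lceil5\log_2(1/\eta)\rceil$ and $\Gamma=q^{C_0}$. The letter $C$ denotes absolute constants independent of $C_0$, and $U\lesssim V$ means $U\le q^CV$. We choose $C_0$ last, so that quantities $\lesssim1/\Gamma$ are as small as required.

Fix smooth functions with values in $[0,1]$ as follows.

- $\chi$ is supported in $[-0.9,-0.1]$ and equals one on $[-0.6,-0.4]$.
- $\omega$ is supported in $[-0.6,0.6]$, and its integer translates sum to one.
- $\beta$ equals one on $[0,1/4]$ and zero on $[1/2,\infty)$, with $\beta'<0$ in between.
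- $\theta$ is nonincreasing, and equals one on $[0,1/2]$ and zero on $[3/4,\infty)$.
- $\varphi$ equals zero on $(-\infty,0.4]$ and one on $[0.6,\infty)$, with $\varphi'>0$ in between.

Set $\Lambda=8\max|\chi'|\ge1$.

**Scales.** Given $\delta\in[\eta,1/2]$, put $w_1=\delta$. While $w_j<1$, define

$$n_j=\lceil\min\{w_j/\eta,\,1/w_j\}\rceil,\qquad w_{j+1}=10\Lambda n_jw_j .$$

Let $J\ge2$ be the first index with $w_J\ge1$. Put $n_J=\lceil1/\eta\rceil$, $w_{J+1}=10\Lambda n_Jw_J$, and $A_j=\eta w_{j+1}$ for $0\le j\le J$. Then

$$w_J\le20\Lambda,\qquad A_j=10\Lambda n_jA_{j-1},\qquad \eta w_j\le A_j\le20\Lambda w_j^2\qquad(1\le j\le J).\tag{5}$$

If $w_{j+1}<1$, then $w_{j+1}/\eta\ge10(w_j/\eta)^2$. Hence $J\le\log_2q+C$ and $(10\Lambda)^J\lesssim1$. Define $T_1=n_1\cdots n_{J-1}=w_J/((10\Lambda)^{J-1}\delta)$ and $T=T_1n_J$. They satisfy

$$T_1\le2/\delta,\qquad 1/(\delta\eta)\lesssim T\le4/\eta^2 .\tag{6}$$

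### B.2 The landscape

Take a tree whose root has level $J$. Each node $\nu$ of level $j\ge1$ has children $\nu1,\dots,\nu n_j$ of level $j-1$. Give each of the $T$ leaves a *label* $\pi_\nu\in\{\pm1\}^q$. For an internal node, define its *keys* and label by

$$c_{\nu,0}=\mathbf1,\qquad c_{\nu,t}=c_{\nu,t-1}\odot\pi_{\nu t},\qquad\pi_\nu=c_{\nu,n_j},$$

where $\odot$ is the coordinatewise product. The root label is the product of all leaf labels.

Level $j$ has variables $p_j=(\tau_j,r_j^0,r_j^1,o_j)\in\mathbb R^{1+3q}$, a clock and three registers. Let $\mathcal B=\prod_j([0,n_j]\times[-1,1]^{3q})$. Let $\mathcal B^\alpha$ be this box with every interval extended by $\alpha$ at both ends.

Fix a node $\nu$ of level $j\ge1$ and write $\tau=\tau_j$. Put $R_0=\mathbf1$, $R_{n_j}=o_j$, and $R_t=r_j^{t\bmod2}$ for $0<t<n_j$. Define

$$\sigma_\nu=\sum_{t=0}^{n_j}\omega(\tau-t)\,\beta(\|R_t-c_{\nu,t}\|),\qquad\theta_\nu=\theta(\|o_j-\pi_\nu\|),\qquad W_{\nu t}=1-\frac{\|R_{t-1}-\pi_{\nu t}\odot R_t\|^2}{5q}.$$

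For leaves, set $h_\nu=0$ and $\theta_\nu=1$. For internal nodes, set

$$h_\nu=\Lambda A_{j-1}\big[\tau-2(\tau+2)\varphi(\sigma_\nu)\big]+\sum_{t=1}^{n_j}\chi(\tau-t)\big[h_{\nu t}-A_{j-1}\theta_{\nu t}W_{\nu t}\big].\tag{7}$$

The first term drives the clock forward when the registers hold the correct keys, and backward otherwise. The second links consecutive keys once the relevant child has been solved. On $\mathcal B^{0.1}$ we have $W_{\nu t}\in[0,1]$, and induction with (5) gives $|h_\nu|\le A_j$.

A vector $\mathbf n$ is *outward* at $p$ if each of its coordinates is a nonnegative multiple of the same coordinate of $p-\operatorname{proj}_{\mathcal B}p$. A point $p\in\mathcal B^{0.1}$ is *critical* for a function $g(p_1,\dots,p_j)$ if some outward $\mathbf n$ satisfies

$$\|\nabla_{p_l}g+\mathbf n_l\|\le A_{l-1}/q^2\qquad\text{for all }l\le j.$$

**Lemma B.1.** *Let $\nu$ have level $j\ge1$, and let $\vartheta\ge0$. Every critical point of $h_\nu-\vartheta\theta_\nu$ satisfies $\|o_j-\pi_\nu\|<1/2$. In particular, $\theta_\nu=1$ there.*

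*Proof.* We use induction on $j$. Choose $t\in\{1,\dots,n_j\}$ such that $[t-1,t]$ is nearest to $\tau$. Only the weights $\omega_e=\omega(\tau-e)$ with $e\in\{t-1,t\}$ can be nonzero, and they sum to one. Put $\xi_e=R_e-c_{\nu,e}$. Then $\xi_0=0$ and

$$R_{t-1}-\pi_{\nu t}\odot R_t=\xi_{t-1}-\pi_{\nu t}\odot\xi_t .$$

Differentiate in the direction that moves $R_e$ with velocity $\xi_e$ for $e\in\{t-1,t\}$. This direction has norm at most $3\sqrt q$, and its inner product with any outward vector is nonnegative. The term $-\vartheta\theta_\nu$ has nonnegative derivative, because $o_j$ either stays fixed or moves radially away from $\pi_\nu$. Criticality therefore gives

$$2\Lambda(\tau+2)\varphi'(\sigma_\nu)\sum_e\omega_e\|\xi_e\|\,\big|\beta'(\|\xi_e\|)\big|+\frac2{5q}\chi(\tau-t)\theta_{\nu t}\|\xi_{t-1}-\pi_{\nu t}\odot\xi_t\|^2\le3q^{-3/2}.\tag{8}$$

Suppose both weights are nonzero. Then $\chi(\tau-t)=1$, and also $\theta_{\nu t}=1$. For $j=1$ the latter holds by definition. For $j>1$ it follows by induction, since the lower variables are critical for $h_{\nu t}-\vartheta'\theta_{\nu t}$ with $\vartheta'=A_{j-1}W_{\nu t}\ge0$. By (8), the norms $\|\xi_{t-1}\|$ and $\|\xi_t\|$ then differ by at most $Cq^{-1/4}$.

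In all cases, therefore, each value $\beta(\|\xi_e\|)$ with nonzero weight is within $0.1$ of $\sigma_\nu$. If $\varphi'(\sigma_\nu)>0$, these values lie in $[0.3,0.7]$, so the sum over $e$ in (8) is at least a positive absolute constant. Consequently,

$$(\tau+2)\varphi'(\sigma_\nu)\le Cq^{-3/2}.$$

For large $q$, this forces $\varphi(\sigma_\nu)\notin[0.1,0.9]$.

Now differentiate (7) in $\tau$. The sum over children contributes at most $2A_{j-1}\max|\chi'|=\Lambda A_{j-1}/4$ in absolute value. Hence

$$\Big|\frac{\partial_\tau h_\nu}{\Lambda A_{j-1}}-\big(1-2\varphi(\sigma_\nu)\big)\Big|\le\frac14+Cq^{-3/2}\le0.3 .$$

If $\varphi(\sigma_\nu)<0.1$, then $\partial_\tau h_\nu\ge A_{j-1}/2$, and criticality requires $\tau<0$. But $\sigma_\nu=1$ there, which is a contradiction.

Thus $\varphi(\sigma_\nu)>0.9$ and $\partial_\tau h_\nu\le-A_{j-1}/2$, so criticality requires $\tau>n_j$. There we have $\beta(\|o_j-\pi_\nu\|)=\sigma_\nu>0$, which proves the claim. ∎

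Next we rescale and extend the landscape. Let $X=(w_jp_j)_j$, and let $\mathcal X$ be the image of $\mathcal B$ under this scaling. Choose a coordinatewise, nondecreasing, 1-Lipschitz map $\operatorname{clip}$ into $\mathcal B^{0.1}$ that is the identity on $\mathcal B^{0.05}$ and is smooth with second derivatives at most $C$. Put $h(X)=h_{\rm root}(\operatorname{clip}(p))$.

A *label bit* is an indicator $[(\pi_\nu)_i=1]$ for a leaf $\nu$. A *test bit* is an indicator of the form $[c_{\nu,t}=c]$ or $[c_{\nu,t-1}=c',\,c_{\nu,t}=c]$.

**Lemma B.2.** *We can write $h=h_\emptyset+\sum_sz_sh_s$, where the $z_s$ are label or test bits and the functions $h_\emptyset,h_s$ do not depend on the labels. The indices form $q$ label families, each with one bit per leaf, and at most $4J$ test families. Label families have parameters $(w,A)=(w_1,A_0)$. Each test family has $(w,A)=(w_j,A_j)$ for some $j$. Moreover:*

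1. *Within a family, the supports of the $h_s$ are at least $0.2w$ apart.*
2. *$\|D^\alpha h_s\|\lesssim A/w^\alpha$ for $\alpha=0,1,2$.*
3. *$\|D^\alpha h_\emptyset\|\lesssim1$ for $\alpha=0,1,2$, and $\|\nabla_{X_l}h\|\lesssim w_l$ for every $l$.*

*Proof.* For the node $\nu$ of level $j$ reached through children $t_J,\dots,t_{j+1}$, let $\chi_\nu=\prod_{l>j}\chi(\tau_l-t_l)$. Unrolling (7) gives

$$h_{\rm root}=\sum_{j=1}^J\Lambda A_{j-1}\sum_{\nu\text{ of level }j}\chi_\nu\big[\tau_j-2(\tau_j+2)\varphi(\sigma_\nu)\big]-\sum_{j=0}^{J-1}A_j\sum_{\nu\text{ of level }j}\chi_\nu\theta_\nu W_\nu .$$

For a leaf, $W_\nu$ is affine in $\pi_\nu\in\{\pm1\}^q$. Its coordinates give the label families.

Let $\alpha_t$ be the summands of $\sigma_\nu$. At most two consecutive ones are nonzero and $\varphi(0)=0$, so

$$\varphi(\sigma_\nu)=\sum_t\varphi(\alpha_t)+\sum_{t\ge1}\big[\varphi(\alpha_{t-1}+\alpha_t)-\varphi(\alpha_{t-1})-\varphi(\alpha_t)\big].$$

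A bracket vanishes unless both of its arguments are nonzero. Each summand depends on one or two keys, and for internal $\nu$ the product $\theta_\nu W_\nu$ depends on one key. Expand each such term over the possible values of its keys, with test bits as coefficients. At each level, use four families: even $t$, odd $t$, the brackets, and the terms $\theta_\nu W_\nu$. Repeated bits are treated as separate copies. Collect all label-independent terms in $h_\emptyset$.

Within a family, different nodes or different $t$ are separated by at least $0.2$ in some clock. Different candidate keys are separated by at least $1/2$ in some register. (For $R_0$, only the candidate $\mathbf1$ gives a nonzero function.) All variables involved have scale at least $w$, and $\operatorname{clip}$ is 1-Lipschitz. This proves the first claim.

Each term, divided by its $A$, has derivatives $\lesssim1$ up to order two in $p$, because $\Lambda A_{j-1}(\tau_j+2)\le CA_j$. This proves the second claim. At most $\lesssim1$ terms are active at any point, and terms involving $X_l$ have $w\le w_l$. Together with $A\le Cw^2$, this gives the third. ∎

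### B.3 The communication problem

Fix an integer $1\le\ell\le\eta^{-2}$, and let $b=C_1q$ for a sufficiently large absolute integer $C_1$. For every index $s$, Alice holds a string $\mathsf a_s$ and Bob holds a string $\mathsf b_s$. Their length is $b$ for a test bit and $\ell b$ for a label bit. The players are promised that the values $z_s=\langle\mathsf a_s,\mathsf b_s\rangle\bmod2$ come from some labeling of the leaves. They must find $\pi_{\rm root}$.

We use the following special case of Theorem 1.2 of Chattopadhyay et al. [2019].

**Lifting theorem.** *Let $\mathcal S$ be a search problem on $n$ bits, and let $b\ge C\log n$ for a sufficiently large absolute $C$. Replace each bit by the inner product modulo two of two $b$-bit strings, one held by each player. Every public-coin protocol solving the resulting problem with error $1/3$ uses $\Omega((R-O(1))b)$ bits in the worst case. Here $R$ is the randomized query complexity of $\mathcal S$ with error $1/3+2^{-b/16}$.*

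**Lemma B.3.** *Finding $\pi_{\rm root}$ with error $1/3$ requires $\Omega(\ell bT)$ bits.*

*Proof.* Let the input of $\mathcal S$ consist of the test bits and, for each label bit, $\ell$ shares whose parity is that bit. On consistent inputs the answer is $\pi_{\rm root}$. On other inputs every answer is accepted. There are $2^{O(q)}$ input bits, and the lifted problem is exactly the one above. It suffices to show that fewer than $\ell T$ queries give success probability below $1/2$.

Draw all shares uniformly, set the test bits consistently, and fix a deterministic algorithm. Call a leaf *open* once $\ell$ of its shares have been queried, and then reveal all its shares for free. Consider a modified run in which a test is answered truthfully if its keys involve only open leaves, and is answered zero otherwise.

Given the view in this run, the labels of unopened leaves are independent and uniform. Each modified answer is therefore wrong with probability at most $2^{-q}$. Some leaf is still unopened at the end, so the output is correct with probability at most $2^{-q}$.

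The true and modified runs agree until the first wrong answer. By (6), the true run succeeds with probability at most $\ell T2^{-q}\le4\eta<1/2$. ∎

### B.4 Realization as an ensemble

**Wires.** Let $\psi(s)=2\log\cosh(s/4)$. This function is even, with $|\psi'|\le1$ and $0<\psi''\le1$. A *wire* is a pair of scalar functions $(\alpha,\alpha')$, one of Alice's weights and one of Bob's. Two observations with client logits $(\alpha,-\alpha')$ and $(-\alpha,\alpha')$ have total logistic loss $2\log2+\psi(\alpha-\alpha')$.

Given a group of $g\le N/4$ wires, repeat each pair of observations $\lfloor N/(4g)\rfloor$ times. This uses at most $N/2$ observations. Up to an additive constant, it contributes the sum of the terms $\psi(\alpha-\alpha')$ with a common weight in $[1/(8g),1/(4g)]$. We use a first group of weight $\mu$, and possibly a second of weight $\mu'$. Unused observations have zero logits.

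**Codes.** By the Gilbert–Varshamov bound, strings of length $n/8$ have an encoding $\operatorname{Enc}$ in $\{\pm n^{-1/2}\}^n$ with pairwise Euclidean distances at least one. Bob defines

$$\operatorname{Dec}_s(v)=\sum_{\mathsf a}\beta(\|v-\operatorname{Enc}(\mathsf a)\|)\,\big(\langle\mathsf a,\mathsf b_s\rangle\bmod2\big).$$

This function and its first two derivatives are bounded by $C$. It equals $z_s$ within distance $1/4$ of $\operatorname{Enc}(\mathsf a_s)$.

**Variables.** Bob holds $X$. For each family, Alice holds a copy variable $X'$ of the same dimension and a vector $u\in\mathbb R^k$, and Bob holds a vector $v\in\mathbb R^n$. Each family also has a matrix $E(X')\in\mathbb R^{n\times k}$, unit vectors $e_s\in\mathbb R^k$ and a weight $\bar\mu$. There are two types of family.

- A *thin* family has $n=k=8b$, $E=I$, $e_s=\operatorname{Enc}(\mathsf a_s)$ and $\bar\mu=\mu$.
- A *wide* family has $n=8\ell b$, $k=T_1\le n$ and $\bar\mu=\mu'$. Let the columns of $E_t$ be the vectors $\operatorname{Enc}(\mathsf a_s)$ for the $k$ leaves below the $t$-th child of the root. Let $e_s$ be the standard basis vector selecting the column of $s$. Put $E(X')=\sum_t\tilde\chi(\tau'-t)E_t$, where $\tau'$ is the value of the root clock read from $X'$. Here $\tilde\chi$ is a fixed smooth $[0,1]$-valued function, supported in $[-1,0]$ and equal to one on $[-0.95,-0.05]$.

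Test families are thin. Label families are either all thin, with $\ell=1$, or all wide.

Each family has $\dim X$ copy wires and $n$ message wires, specified below. The second group consists of the message wires of the wide families. The first group contains all other wires. It has at most $q^3$ of them, so $\mu\gtrsim1$. We require $N\ge4q^3$, and also $N\ge4qn$ when wide families are used.

Put $\varrho=\sqrt{n/k}\ge1$ and $\kappa=\bar\mu\varrho$. Since $\bar\mu\le1/n$, we have $\kappa\le1/k$. The rows of $\varrho E$ and the columns of $E$ have norm at most one, and their first two derivatives are at most $C$ because $w_J\ge1$. Also $\|E\|\le\sqrt k$ and $\|Ee_s\|\le1$.

We require every family to satisfy

$$A\lesssim\kappa w^2.\tag{9}$$

For thin families this follows from (5) and $\delta\ge\eta$. For wide families we verify it in Section B.5.

**Selecting a message.** Choose smooth cutoffs $\zeta_s\in[0,1]$ that equal one within $0.03w$ of $\operatorname{supp}h_s$, vanish beyond $0.07w$, and satisfy $\|D^\alpha\zeta_s\|\lesssim w^{-\alpha}$ for $\alpha\le2$. To obtain them, convolve the indicator of the $0.05w$-neighborhood with a smooth product kernel on a cube of half-side $0.02w/\sqrt{\dim X}$. Within a family their supports are disjoint. Put $\Psi(X')=\sum_s\zeta_s(X')e_s$. Then

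$$\operatorname{dist}(X',\operatorname{supp}h_s)\le0.03w\quad\Longrightarrow\quad\Psi(X')=e_s,\quad E(X')e_s=\operatorname{Enc}(\mathsf a_s).\tag{10}$$

Let $u\mapsto[u]$ be a smooth, radial, 1-Lipschitz map with second derivative at most $C$. Choose it to be the identity for $\|u\|\le40\Lambda$ and to have norm at most $B=60\Lambda$. Put $y=E(X')[u]$, so that $|\varrho y_i|\le B$.

**Transmitting a message.** Let $\bar\psi(s)=\psi(s)+(|s|-B)_+^2$. This function is strongly convex with an absolute modulus. For scalars $y,v$, define

$$\Upsilon(y,v)=\psi\big((\varrho+1)y-v\big)+\varrho^{-1}\bar\psi(\varrho v)-(1+\varrho^{-1})\psi(\varrho y).$$

The first term is a wire, and the other two are local. Convexity of $\psi$ gives $\Upsilon\ge0$, since

$$\varrho y=\frac\varrho{\varrho+1}\big((\varrho+1)y-v\big)+\frac1{\varrho+1}\,\varrho v .$$

For $|\varrho y|\le B$ we have

$$\partial_v\Upsilon=[\bar\psi'(\varrho v)-\bar\psi'(\varrho y)]+[\psi'(\varrho y)-\psi'(\varrho y+y-v)],$$

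$$\partial_y\Upsilon=(\varrho+1)[\psi'(\varrho y+y-v)-\psi'(\varrho y)].$$

Both brackets in the first formula have the sign of $v-y$. Therefore

$$|\partial_v\Upsilon|\ge\varrho|v-y|/C,\qquad|\partial_y\Upsilon|\le2\varrho|v-y|.\tag{11}$$

**The objective.** Let $\mathcal H(e)=\sqrt{1+\|e\|^2}-1$. Define

$$\begin{aligned}F={}&\Gamma^{-1}h_\emptyset(X)+\operatorname{dist}^2(X,\mathcal X)\\&+\sum_{\text{families}}\Big[\mu\sum_i\psi(X'_i-X_i)+\mu w^2\,\mathcal H\big(u/w-\Psi(X')\big)+\bar\mu\sum_{i=1}^n\Upsilon(y_i,v_i)+\Gamma^{-1}\sum_s\operatorname{Dec}_s(v/w)\,h_s(X)\Big].\end{aligned}\tag{12}$$

Here $i$ ranges over scalar coordinates. We call the four terms in the bracket the *copy*, *selection*, *transmission* and *decoding* terms.

**Lemma B.4.** *Up to an additive constant, $F(\cdot/\Gamma)$ is an instance of the class in Theorem 4.1. Each player can construct their part from their own strings.*

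*Proof.* The wires are $(X'_i,X_i)$ and $((\varrho+1)y_i,v_i)$. Every other term involves only one player's variables and strings. The wire functions vanish at the origin, and their first two derivatives are bounded by $C$.

Each term of (12) has a gradient with Lipschitz constant $\lesssim1$. For selection, this follows from the bounds on $\zeta_s$ and the bounded derivatives of $\mathcal H$. For transmission, it follows from $\bar\mu n\le1$ and $\kappa\le1$. For decoding and $h_\emptyset$, it follows from Lemma B.2 and $A\le Cw^2$. It is immediate for the copy and distance terms. Dividing the variables by $\Gamma$ therefore gives $L,G,H\le1$.

The terms carrying $\Gamma^{-1}$ have total absolute value $\lesssim1/\Gamma$. All other terms are nonnegative, and all of them except selection vanish at the origin. The selection terms there sum to at most $C/q$, because each family puts at least $q$ wires in the first group. Hence $\Delta\le1$. The logistic loss satisfies Assumption 3.3 with constant one. ∎

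**Lemma B.5.** *Suppose the promise and (9) hold. If $\|\nabla F\|\le\eta/\Gamma^2$, then $\operatorname{sign}(o_J)=\pi_{\rm root}$.*

*Proof.* Put $\eta_1=\eta/\Gamma^2$ and fix a family. Let $\Phi$ be $\eta_1$ plus the norm of the $v$-gradient of its decoding term. By Lemma B.2, $\eta w\le A$ and (9),

$$\Phi\lesssim\frac A{\Gamma w}\lesssim\frac{\kappa w}\Gamma\le\frac w{k\Gamma}.\tag{13}$$

*Stationarity in $v$.* By (11), $\kappa\|v-y\|\le C\Phi$. Hence $\|v-y\|\lesssim w/\Gamma$. Also by (11), the $y$-gradient $g_y$ of the transmission term satisfies $\|g_y\|\le C\Phi$.

*Stationarity in $u$.* The selection term has $u$-gradient $g_u=\mu w\nabla\mathcal H(u/w-\Psi)$. Stationarity gives $\|g_u\|\le\eta_1+\sqrt k\|g_y\|\le C\sqrt k\,\Phi$. We have $\|e\|\le2\|\nabla\mathcal H(e)\|$ whenever $\|\nabla\mathcal H(e)\|\le1/2$. Thus (13) yields

$$\|u/w-\Psi(X')\|\lesssim\frac1{\sqrt k\,\Gamma}.\tag{14}$$

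In particular $\|u\|<2w\le40\Lambda$, so $[u]=u$ locally and $\|g_u+E^\top g_y\|\le\eta_1$. Since $\|Ee_s\|\le1$, we obtain $|\langle e_s,g_u\rangle|\le C\Phi$ for every $s$.

*Stationarity in $X'$.* The selection term has $X'$-gradient $-w\sum_s\langle e_s,g_u\rangle\nabla\zeta_s$. At most one summand is nonzero, so its norm is $\lesssim\Phi$.

The transmission term has zero $X'$-gradient in a thin family. In a wide family, this gradient has norm at most $C\|u\|_1\|g_y\|\le C\Phi$, because $\|\Psi\|_1\le1$ and (14) give $\|u\|_1\le2w$. Therefore

$$\mu\big\|(\psi'(X'_i-X_i))_i\big\|\lesssim\Phi.\tag{15}$$

The function $\psi'$ is odd and increasing, with $\psi''(0)>0$. Hence (13) and (15) imply $\|X'-X\|\lesssim w/\Gamma$.

*Exact decoding.* If $X\in\operatorname{supp}h_s$, then (10) and (14) give

$$\|v/w-\operatorname{Enc}(\mathsf a_s)\|\le\|v-y\|/w+\sqrt k\,\|u/w-e_s\|\lesssim1/\Gamma .$$

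The decoding term then equals $\Gamma^{-1}\sum_sz_sh_s(X)$ on a neighborhood of the current point. The same holds if $X$ lies in no support, since both expressions vanish locally. In either case its $v$-gradient is zero, so $\Phi=\eta_1$.

*Stationarity in $X$.* Apply (15) with $\Phi=\eta_1$ to every family. We obtain

$$\big\|\Gamma^{-1}\nabla h(X)+2(X-\operatorname{proj}_{\mathcal X}X)\big\|\lesssim\eta/\Gamma^2.\tag{16}$$

By Lemma B.2 and $\eta\le w_l$, the level-$l$ block of $X-\operatorname{proj}_{\mathcal X}X$ has norm $\lesssim w_l/\Gamma$. Thus $p\in\mathcal B^{0.04}$, where clipping is inactive.

Multiply the level-$l$ block of (16) by $\Gamma w_l$. This gives an outward vector $\mathbf n$ with

$$\|\nabla_{p_l}h_{\rm root}+\mathbf n_l\|\lesssim\eta w_l/\Gamma=A_{l-1}/\Gamma .$$

So $p$ is critical for $h_{\rm root}$, and Lemma B.1 with $\vartheta=0$ completes the proof. ∎

### B.5 Proof of Theorem 4.1

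Take $\eta=2\sqrt\varepsilon\,(5\log_2(1/\varepsilon))^{3C_0}$. For sufficiently small $\varepsilon$, we have $2\sqrt\varepsilon\le\eta/\Gamma^3$ and $N\ge4q^3$.

Suppose a protocol has accuracy $\varepsilon$ and expected uplink cost at most $\mathcal C$. Alice and Bob run it on the instance of Lemma B.4. They simulate the server using public coins and pass their uplink messages to each other.

By Markov's inequality and Lemma B.5, Bob's output determines $\pi_{\rm root}$ with probability at least $3/4$. Stopping after $12\mathcal C$ bits adds at most $1/12$ to the error. Bob announces his answer with $q$ further bits. Since $b\ge q$ and $T$ is large, Lemma B.3 and (6) give

$$\mathcal C\gtrsim\frac{\ell b}{\delta\eta}\tag{17}$$

for every choice of parameters meeting the requirements of Section B.4. We make two choices.

*First choice.* Take $\delta=\eta$ and $\ell=1$, with all families thin. Then (17) gives $\mathcal C\gtrsim\eta^{-2}$.

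*Second choice.* Put

$$N_*=\min\{N,\eta^{-2}/8\},\qquad\delta=(\eta^2N_*)^{1/3}\in[\eta,1/2],\qquad\ell=\Big\lfloor\frac{N_*}{32qb}\Big\rfloor,\qquad n=8\ell b .$$

Suppose first that $n\ge2/\delta$. Then $\ell\ge1$, $n\ge T_1$, $4qn\le N_*$ and $\ell b\gtrsim N_*$. Make the label families wide. For them,

$$\kappa\gtrsim(nT_1)^{-1/2}\gtrsim(\delta/N_*)^{1/2}=\eta/\delta .$$

Thus $A_0=\eta\delta\lesssim\kappa\delta^2$, which is (9). By (17),

$$\mathcal C\gtrsim\frac{N_*}{\delta\eta}=N_*^{2/3}\eta^{-5/3}.$$

If instead $n<2/\delta$, then $N_*\lesssim n+1\lesssim1/\delta$. This means $N_*^{4/3}\eta^{2/3}\lesssim1$, so $N_*^{2/3}\eta^{-5/3}\lesssim\eta^{-2}$. The first choice already gives this bound.

In both constructions, each client has at most as many variables as there are wires. This number is at most $q^3+N_*/4\le\min\{N,1/\varepsilon\}$, and we pad with unused coordinates to reach dimension $d$.

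We have shown that $\mathcal C\gtrsim\eta^{-2}+N_*^{2/3}\eta^{-5/3}$. Substituting the value of $\eta$ gives $\mathcal C\ge\mathcal R(N,\varepsilon)/\log^{O(1)}(1/\varepsilon)$. ∎
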